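# Exact Conditions for G-Computation with Functional Longitudinal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Under continuous monitoring, treatment and confounders influence each other at every instant, and the g-computation formula becomes a limit over partitions of time. Ying (2024a) assumes that this limit exists and gives it a causal meaning through an asymptotic randomization condition. We prove a general existence theorem for the limit and determine exactly when it is causal. For arbitrary càdlàg processes whose law is dominated by some law without feedback, the discretized inverse probability weights always converge. The "intervenable" and positivity assumptions then reduce to one equation: the limiting weight has mean one. We show by example that the earlier randomization condition does not identify the causal effect. We replace it by a condition that is necessary and sufficient for the g-computation process to be causally correct at all times. When the dominating treatment law is Feller, the ordinary g-formula computed from discrete measurements converges to the same value. We also obtain a doubly robust formula with no assumption on approximation rates.

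**Keywords:** Causal Inference; G-Computation; Inverse Probability Weighting; Functional Data; Continuous Time.

## 1. Introduction

In a longitudinal study, a covariate can be both a consequence of earlier treatment and a reason for later treatment. With finitely many decision times, the g-computation formula of Robins (1986) removes the resulting bias. One factorizes the observed law in time order and replaces each treatment factor by that of the regime of interest. Gill and Robins (2001) extended the formula to continuously distributed variables. When the variables evolve in continuous time, there is no finest factorization. One must then ask whether the replacement has a limit, and whether that limit is causal.

For point process data, intensities take the place of the factors (Lok, 2008; Røysland, 2011; Rytgaard et al., 2022). Ryalen et al. (2026) and Ohlendorff et al. (2026) recently proved identification in this setting under exchangeability conditions on potential outcomes, with weights built from compensators and treatment kernels. A second line of work uses semimartingales or stochastic differential equations (Sun and Crawford, 2022; Boeken and Mooij, 2026). There, Sun and Crawford (2023) showed that the discrete g-formula is asymptotically unbiased for a class of linear systems, and raised the question of nonlinear and non-Markov systems.

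The closest work is Ying (2024a), which allows arbitrary càdlàg paths. Its main theorem states the g-computation formula under four assumptions. One of them, called "intervenable", postulates that the discretized formulas converge. Another is an asymptotic form of sequential randomization. Ying (2022, 2024b) extends the framework to censoring and dynamic regimes, and the latter paper uses a randomization condition of the same form. Ying (2024a) lists sufficient conditions for convergence, and the use of discretely observed data, as open problems.

We improve the main theorem of Ying (2024a) in three ways.

1. **Convergence is proved.** Suppose the observed law is dominated by some law without feedback, such as the product of its marginals. Then the discretized weights converge for every regime (Theorem 1). No point process, semimartingale or Markov structure is needed, and neither is any causal assumption.
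2. **The randomization condition is exact.** The earlier theorem is false as stated (Proposition 1), so it cannot literally be extended. We give a condition that is necessary and sufficient for the g-computation process to be correct at all times (Theorem 2). In terms of rates, a dependence of order $o(\eta)$ over windows of length $\eta$ suffices, while a bound $\gamma\eta$ does not, for any $\gamma>0$.
3. **Discrete measurements suffice.** If the dominating treatment law is Feller, the ordinary g-formula on a grid converges to the causal effect (Theorem 3). The observed processes may be nonlinear and non-Markov.

We also derive a doubly robust formula (Theorem 4), and verify all identification assumptions for diffusion and jump treatments with arbitrary confounder processes (Proposition 4).

Several ideas are borrowed. Theorem 1 rests on an inequality between nested partitions, related to the monotonicity of directed information in Weissman et al. (2013). The inequality makes the discretized propensity a numéraire in the sense of mathematical finance, and our convergence argument is of the kind used by Kardaras (2010) and Kardaras and Žitković (2013). The terms in our randomization condition are averages of the confounding functions of Robins et al. (2000). Comparing an observational study with a randomized one by a change of measure follows Røysland (2011).

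## 2. Causal Identification under Continuous Monitoring

The study runs over $[0,\tau]$. We use the following notation.

- The treatment $A(t)$ and the confounders $L(t)$ are càdlàg processes with values in Polish spaces. Their histories up to $t$ are $\bar A(t)$ and $\bar L(t)$, and their full paths are $\bar A$ and $\bar L$. The outcome $Y$ is a component of $L(\tau)$. We write $\mathbb P$ both for the underlying probability and for the law of $(\bar A,\bar L)$.
- We put $\mathscr A_t=\sigma\{\bar A(t)\}$ and $\mathscr F_t=\sigma\{\bar A(t),\bar L(t)\}$. Both are trivial at an extra initial time $0-$, which is included whenever we say "every $t$". Times beyond $\tau$ are read as $\tau$.
- Conditional laws are regular versions. Those of paths are concentrated on continuations of the given history.
- The function $\nu$ is bounded, and we scale it so that $|\nu|\le1$. Potential outcomes are jointly measurable: $\nu(Y_{\bar a})=v(\bar a,U)$ for a measurable $v$ and a random element $U$ of a standard Borel space. We write
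$$m(\bar a\mid\mathscr H)=\int v(\bar a,u)\,\mathbb P(\mathrm du\mid\mathscr H).$$
This is a version of $\mathbb E\{\nu(Y_{\bar a})\mid\mathscr H\}$ for all $\bar a$ at once.
- A partition $\Delta$ consists of times $0=t_0<\dots<t_K=\tau$ and has mesh $|\Delta|$. We set $t_{-1}=0-$ and $\mathscr G_j=\mathscr F_{t_{j-1}}\vee\mathscr A_{t_j}$.
- Limits in $\Delta$ are taken *along refinement* unless stated otherwise: each tolerance is met by all refinements of some partition. Convergence as $|\Delta|\to0$ implies convergence along refinement.
- The norm $\|\cdot\|$ is total variation, normalized as the $L^1$ distance of densities. A derivative $\mathrm d\mu/\mathrm d\mu'$ is the density of the absolutely continuous part of $\mu$.

In the following two examples, $A(0)$ is nonrandom and $L$ is unrestricted.

**Example 1 (Infusion rate)** *The treatment satisfies $\mathrm dA(t)=\theta(t)\,\mathrm dt+\mathrm dB(t)$. Here $\theta$ is bounded and $\mathscr F_t$-predictable, and $B$ is a Brownian motion for the filtration $\sigma(U)\vee\mathscr F_t$.*

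**Example 2 (Switching drugs)** *The treatment takes finitely many values. In the filtration $\sigma(U)\vee\mathscr F_t$, it jumps to $z$ with intensity $\lambda(t,z)\mu\{A(t-),z\}$. Here $\mu$ gives the jump rates of a Markov chain, and $\lambda$ is $\mathscr F_t$-predictable and bounded away from $0$ and $\infty$.*

A regime is a probability $\mathbb G$ on treatment paths. The estimand is
$$\psi=\int\mathbb E\{\nu(Y_{\bar a})\}\,\mathbb G(\mathrm d\bar a).\tag{1}$$
Contrasts between regimes follow by linearity.

### 2.1. Weak assumptions for identification

Intervening on the partition $\Delta$ gives the law
$$\mathbb P_{\Delta,\mathbb G}(\mathrm d\bar a\,\mathrm d\bar l)=\mathbb G(\mathrm d\bar a)\prod_{j=0}^K\mathbb P\{\mathrm d\bar l(t_j)\mid\bar a(t_j),\bar l(t_{j-1})\}.\tag{2}$$
By the chain rule for densities, its inverse probability weight is
$$W_\Delta=\frac{\mathrm d\mathbb P_{\Delta,\mathbb G}}{\mathrm d\mathbb P}=\prod_{j=0}^K\frac{\mathrm d\mathbb G\{\bar A(t_j)\in\cdot\mid\bar A(t_{j-1})\}}{\mathrm d\mathbb P\{\bar A(t_j)\in\cdot\mid\mathscr F_{t_{j-1}}\}}\{\bar A(t_j)\}.\tag{3}$$

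Theorem 1 of Ying (2024a) asserts that $\psi=\int\nu(y)\,\mathrm d\mathbb P_{\mathbb G}$ under the following conditions.

- **(Y1)** $\mathbb P_{\Delta,\mathbb G}$ converges in total variation to some $\mathbb P_{\mathbb G}$ as $|\Delta|\to0$.
- **(Y2)** $\mathbb P_{\mathbb G}\ll\mathbb P$.
- **(Y3)** $Y=Y_{\bar A}$ almost surely.
- **(Y4)** For all $\bar a$, $t\in[0,\tau]$ and $\eta>0$, we have $\mathbb E|m(\bar a\mid\mathscr F_t\vee\mathscr A_{t+\eta})-m(\bar a\mid\mathscr F_t)|<\varepsilon(t,\eta)$, where $\varepsilon$ is bounded and $\int_0^\tau\varepsilon(t,\eta)\,\mathrm dt\to0$ as $\eta\to0$.

Its proof needs $\sum_j\varepsilon(t_j,t_{j+1}-t_j)\to0$. This sum lacks the interval lengths of a Riemann sum, and (Y4) does not control it. The gap cannot be closed.

**Proposition 1 (Failure of identification)** *Let $\tau=1$ and $\gamma>0$. There are a regime and two causal models with the same observed law and different values of $\psi$, such that both models satisfy (Y1)–(Y4) with $\varepsilon(t,\eta)=\gamma\min(\eta,1)$.*

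We first deal with existence of the limit. Call $\mathbb G$ *admissible* if $\mathbb P_{\Delta,\mathbb G}$ converges in total variation, along refinement, to a law $\mathbb P_{\mathbb G}\ll\mathbb P$. Conditions (Y1) and (Y2) imply admissibility. We write $\mathbb E_{\mathbb G}$ for expectation under the target distribution $\mathbb P_{\mathbb G}$.

Call a law of $(\bar A,\bar L)$ *feedback-free* if $\bar A$ is independent of $\mathscr F_t$ given $\mathscr A_t$, for every $t$. This is the immersion property of Brémaud and Yor (1978). It allows treatment to affect the confounders. By (2),
$$\mathbb P_{\Delta,\mathbb G}(\mathrm d\bar a\mid\mathscr F_t)=\mathbb G\{\mathrm d\bar a\mid\bar A(t)\},\qquad t\in\Delta\cup\{0-\}.\tag{4}$$
This identity passes to total variation limits. Hence $\mathbb P_{\mathbb G}$ is feedback-free and has treatment marginal $\mathbb G$.

**Assumption 1 (Domination)** *There is a feedback-free law $R$ with $\mathbb P\ll R$. We denote its treatment marginal by $\Lambda$.*

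This assumption concerns only the observed law. It holds whenever $\mathbb P$ is dominated by the product of its marginals. In particular, it holds if $\bar A$ and $\bar L$ have finite mutual information, or if there are only countably many treatment paths.

**Theorem 1 (Existence of the target distribution)** *Under Assumption 1 there is a function $X_*$ of the observed data, with $0<X_*<\infty$, such that the following holds. For any regime $\mathbb G$, put $g=\mathrm d\mathbb G/\mathrm d\Lambda$ and $W=g(\bar A)/X_*$.*

*(a) $W_\Delta\to W$ in $\mathbb P$-probability, and $\mathbb EW\le1$.*

*(b) $\mathbb G$ is admissible if and only if $\mathbb EW=1$. In that case $\mathrm d\mathbb P_{\mathbb G}/\mathrm d\mathbb P=W$.*

*(c) Suppose $\mathscr A_{t+}=\mathscr A_t$ up to $\Lambda$-null sets for all $t\in[0,\tau)$. Then these limits also hold as $|\Delta|\to0$. Thus (Y1) and (Y2) together are equivalent to $\mathbb EW=1$.*

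By (a), $W$ does not depend on the choice of $R$. The proof uses the class $\mathcal D_\Delta$ of products
$$X=\prod_{j=0}^Kx_j,\qquad x_j\ge0\text{ is }\mathscr G_j\text{-measurable},\qquad\mathbb E_R(x_j\mid\mathscr F_{t_{j-1}})=1.$$
These are the densities of treatment mechanisms that consult the confounder history only at the times in $\Delta$. We put $\mathcal D=\bigcup_\Delta\mathcal D_\Delta$. The discretized propensity fits $\mathbb P$ at least as well as any mechanism on a coarser partition, and this forces it to converge. Its limit $X_*$ is the continuous-time propensity.

The next result shows that domination is necessary when the weights are positive, and that it cannot be dropped from Theorem 1.

**Proposition 2 (The role of domination)**

*(a) Suppose some regime $\mathbb G$ is admissible and $\mathbb P_{\mathbb G}$ is equivalent to $\mathbb P$. Then Assumption 1 holds. Moreover, let $\mathcal C$ be the set of feedback-free laws with treatment marginal $\mathbb G$. Then $\mathbb P_{\mathbb G}$ is the only member of $\mathcal C$ that is equivalent to $\mathbb P$ and whose density $W$ satisfies*
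$$\mathbb E\Big(\frac1W\frac{\mathrm dR'}{\mathrm d\mathbb P}\Big)\le1\quad\text{for all }R'\in\mathcal C.$$

*(b) There is a study with the following properties. Treatment has no effect and is assigned from the observed past and an independent coin. The true law under the regime "never treat" has $\mathbb P$-density at most $2$. For this regime, $W_\Delta$ does not converge in probability.*

Part (a) describes the target distribution without partitions. By Jensen's inequality, $\mathbb P_{\mathbb G}$ minimizes $\mathrm{KL}(\mathbb P\,\|\,\cdot)$ over $\mathcal C$. It is therefore a reverse information projection, as studied by Larsson et al. (2025).

**Assumption 2 (Positivity)** *$\mathbb EW=1$.*

For point processes, the corresponding condition is the likelihood ratio regularity of Ryalen et al. (2026) and Ohlendorff et al. (2026).

**Assumption 3 (Consistency)** *$Y=Y_{\bar A}$ almost surely.*

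For an admissible regime, define
$$b_j=\int\{m(\bar a\mid\mathscr G_j)-m(\bar a\mid\mathscr F_{t_{j-1}})\}\,\mathbb G\{\mathrm d\bar a\mid\bar A(t_j)\},\qquad\beta_j=\mathbb E_{\mathbb G}(b_j\mid\mathscr F_{t_{j-1}}).$$
The term $b_j$ is the change in predicted potential outcomes on learning the next stretch of treatment. The term $\beta_j$ averages this change over the stretches that $\mathbb G$ would assign.

**Assumption 4 (Cumulative randomization)** *$\max_{k\le K}\big|\sum_{j=0}^k\beta_j\big|\to0$ in $\mathbb P_{\mathbb G}$-probability.*

There is a sufficient condition in the style of (Y4) that does not involve the regime.

**Proposition 3 (A sufficient rate)** *Suppose that $A(0)$ is nonrandom and*
$$\sup_{t\in[0,\tau]}\mathbb E\sup_{\bar a}|m(\bar a\mid\mathscr F_t\vee\mathscr A_{t+\eta})-m(\bar a\mid\mathscr F_t)|=o(\eta).\tag{5}$$
*Then Assumption 4 holds for every admissible regime.*

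The models in Proposition 1 satisfy Assumptions 1–3, have $A(0)=0$, and make the left side of (5) at most $\gamma\eta$. So the order $o(\eta)$ is sharp.

### 2.2. Formulas for identification

**Definition 1 (G-computation and weighting processes)** *For an admissible regime with $W=\mathrm d\mathbb P_{\mathbb G}/\mathrm d\mathbb P$, let*
$$H(t)=\mathbb E_{\mathbb G}\{\nu(Y)\mid\mathscr F_t\},\qquad Q(t)=\mathbb E(W\mid\mathscr F_t).$$

These are the processes of Ying (2024a), except that we include $L(t)$ in the history defining $H(t)$. Both are determined by the observed law and the regime. The causal counterpart of $H$ is the following process.

**Definition 2 (Counterfactual value process)** *Let $V(t)=\int m(\bar a\mid\mathscr F_t)\,\mathbb G\{\mathrm d\bar a\mid\bar A(t)\}$.*

Thus $V(t)$ is the mean outcome of a subject with the observed history who follows $\mathbb G$ after time $t$. In particular, $V(0-)=\psi$.

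**Theorem 2 (Exact g-computation formula)** *Let $\mathbb G$ be admissible, as it is under Assumptions 1 and 2 or under (Y1) and (Y2). Under Assumption 3, the following are equivalent.*

*(i) Assumption 4 holds.*

*(ii) $V(t)=H(t)$ holds $\mathbb P_{\mathbb G}$-almost surely, for every $t$.*

*(iii) $\sum_{j=0}^K|\beta_j|\to0$ in $\mathbb P_{\mathbb G}$-probability.*

*When they hold, (1) is identified by the g-computation and inverse probability weighting formulas*
$$\psi=H(0-)=\mathbb E\{W\nu(Y)\}.$$

Necessity refers to the whole process. The single equality $\psi=H(0-)$ can also hold by accident, when biases at different times cancel.

Formula (2) still uses the complete paths between partition points. Suppose instead that only $\{A(t_j),L(t_j)\}_{j\le K}$ is recorded. Let $\tilde\psi_\Delta$ be the discrete-time g-formula for these variables, with the treatment vector drawn from its law under $\mathbb G$. Let $\tilde W_\Delta$ be the corresponding weight.

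**Theorem 3 (G-computation from discrete measurements)** *Let Assumptions 1–4 hold. Suppose that $\Lambda$ is Markov and satisfies the condition in Theorem 1(c), as every Feller law does. Then, as $|\Delta|\to0$,*
$$\mathbb E|\tilde W_\Delta-W|\to0\qquad\text{and}\qquad\tilde\psi_\Delta\to\psi.$$

Only the dominating law $\Lambda$ has to be Markov. Neither $\mathbb P$ nor $\mathbb G$ does. Appendix A.6 shows that the weights can degenerate when $\Lambda$ is not Markov.

We next consider the doubly robust expression of Bang and Robins (2005). Put $H_j=\mathbb E_{\mathbb G}\{\nu(Y)\mid\mathscr G_j\}$ and $Q_j=\mathbb E(W\mid\mathscr G_j)$. For each partition, let $h_j$ and $q_j$ be $\mathscr G_j$-measurable working versions of $H_j$ and $Q_j$. We require $h_j$ to be bounded and $q_j$ to vanish where $Q_j$ does. Define
$$\bar h_j=\int h_j\,\mathbb G\{\mathrm d\bar a(t_j)\mid\bar A(t_{j-1})\},\qquad\bar h_{K+1}=\nu(Y),\qquad d_j=\bar h_{j+1}-h_j.$$
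Let $r_j=q_j/Q_j$, with $r_j=0$ where $Q_j=0$, and let $\Xi_\Delta=\bar h_0+\sum_{j=0}^Kq_jd_j$.

**Theorem 4 (Doubly robust formula)** *Let $\mathbb G$ be admissible and let Assumptions 3 and 4 hold. Suppose that $\mathbb EW^2<\infty$ and $\sup_\Delta\sum_j\mathbb E(r_j^2d_j^2)<\infty$. Then*
$$\mathbb E\,\Xi_\Delta-\psi-\sum_{j=0}^K\mathbb E_{\mathbb G}\{(r_j-1)d_j\}\to0.$$
*In particular, $\mathbb E\,\Xi_\Delta\to\psi$ if either $q_j=Q_j$ for all $j$ or $h_j=H_j$ for all $j$.*

The two moment conditions take the place of the approximation rate assumed in Ying (2024a, Assumption 5).

### 2.3. A stronger and more interpretable assumption

Assumptions 1 and 4 follow from one condition on how treatment was assigned. It says that the study is a limit of sequentially randomized trials.

**Assumption 5 (Limit of randomized trials)** *There is a law $R^U$ of $(U,\bar A,\bar L)$, with observed marginal $R$ and treatment marginal $\Lambda$, such that:*

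*(a) $R^U(\mathrm d\bar a\mid U,\mathscr F_t)=\Lambda\{\mathrm d\bar a\mid\bar A(t)\}$ for every $t$;*

*(b) the law of $(U,\bar A,\bar L)$ under $\mathbb P$ equals $X_0\cdot R^U$, where $X_0$ is the limit in $R$-probability of a sequence in $\mathcal D$.*

Under $R^U$, treatment is assigned without regard to the subject. Part (b) changes only the treatment mechanism, to one that reads the observed history.

**Proposition 4** *Under Assumptions 3 and 5, Assumption 1 holds and $X_*=X_0$. For every regime,*
$$|\psi-\mathbb E\{W\nu(Y)\}|\le1-\mathbb EW.$$
*If $\mathbb EW=1$, then Assumption 4 holds. Examples 1 and 2 satisfy Assumption 5, with $\Lambda$ the law of a Brownian motion and of the Markov chain with rates $\mu$, respectively. In both examples, $\mathbb EW=1$ whenever $\mathbb G\ll\Lambda$.*

Given consistency, Theorems 1–3 therefore apply to both examples for every $\mathbb G\ll\Lambda$, whatever the confounder process.

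## 3. Discussion

Existence of the continuous-time g-formula is a property of the observed law. It follows from domination and a mean-one condition. The causal validity of the formula is a separate property of the potential outcomes, and Theorem 2 characterizes it.

Some restrictions remain. Like Ying (2024a), we consider static, possibly stochastic, regimes, so our results do not contain the point process results for deterministic dynamic regimes. Positivity excludes a single deterministic path for a diffusive treatment, which is the linear case analyzed by Sun and Crawford (2023). Domination has been shown necessary only when the target distribution is equivalent to the observed law. Finally, all results are at the population level. Estimation would require balancing the mesh in Theorem 3 against the sample size.

## Appendix A. Proofs

Besides standard martingale theory, we use two results.

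- **Komlós (1967).** A sequence bounded in $L^1$ has a subsequence whose Cesàro means converge almost surely to an integrable limit.
- **Burkholder (1966).** Given a finite filtration, let $\Pi f$ be the sum of a fixed subset of the martingale differences of $f$. Then $\mathbb P(|\Pi f|>s)\le C\|f\|_1/s$ and $\|\Pi f\|_4\le C\|f\|_4$, where $C$ is universal.

### A.1. Proof of Proposition 1

Put $c=\gamma/4$. Let $U$ be Bernoulli with mean $1/2$. Given $U$, let $T$ be exponential with rate $c(1+U)$. Set $A(t)=\mathbb 1(T\le t)$, $L(t)=0$ for $t<1$, and $L(1)=Y$. Let $\nu$ be the identity on $\{0,1\}$, and let $\mathbb G$ be the point mass at $\bar0$.

In the first model, $Y=Y_{\bar a}=U$ for all $\bar a$, so $\psi=1/2$. For every partition, $\mathbb P_{\Delta,\mathbb G}=\mathbb P(\cdot\mid T>1)$. Thus (Y1)–(Y3) hold.

To check (Y4), let $\pi_t=\mathbb E(U\mid\mathscr A_t)$ and take $t<t+\eta\le1$. The increment $\pi_{t+\eta}-\pi_t$ has mean zero. It vanishes on $\{T\le t\}$ and is negative on $\{T>t+\eta\}$. Hence
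$$\mathbb E|\pi_{t+\eta}-\pi_t|=2\mathbb E(\pi_{t+\eta}-\pi_t)^+\le2\mathbb P(t<T\le t+\eta)\le3c\eta.$$
At $t=1$ the two conditioning fields in (Y4) coincide. This proves (Y4).

In the second model, let $U'$ be uniform on $[0,1]$ and independent of $T$. Put $Y_{\bar a}=\mathbb 1\{U'\le\pi_1(\bar a)\}$ and $Y=Y_{\bar A}$. The observed law is unchanged, and the left side of (Y4) is zero. Now
$$\psi=\mathbb P(U=1\mid T>1)=(1+e^c)^{-1}\ne1/2.$$

Since $\bar L$ takes only two values, Assumption 1 also holds in both models. ∎

### A.2. Proof of Theorem 1

Let $p=\mathrm d\mathbb P/\mathrm dR$. With the convention $0/0=1$, define the discretized propensity
$$X_\Delta=\prod_{j=0}^K\frac{\mathbb E_R(p\mid\mathscr G_j)}{\mathbb E_R(p\mid\mathscr F_{t_{j-1}})}\in\mathcal D_\Delta.$$

Because $R$ is feedback-free, each factor $x_j$ of a member of $\mathcal D_\Delta$ satisfies
$$\int x_j\,\Lambda\{\mathrm d\bar a(t_j)\mid\bar a(t_{j-1})\}=1\tag{6}$$
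for $R$-almost every history. We set $x_j=1$ on the other histories, so that (6) holds everywhere. This changes nothing $\mathbb P$-almost surely.

**Lemma 1** *We have $X_\Delta>0$ and $W_\Delta=g(\bar A)/X_\Delta$, $\mathbb P$-almost surely. If $\Delta_0\subset\Delta$ and $X\in\mathcal D_{\Delta_0}$, then $\mathbb E(X/X_\Delta)\le1$.*

**Proof** Let $x_j$ be the factors of $X_\Delta$. By Bayes' formula, $x_j\,\Lambda\{\mathrm d\bar a(t_j)\mid\bar a(t_{j-1})\}$ is a version of $\mathbb P\{\mathrm d\bar a(t_j)\mid\mathscr F_{t_{j-1}}\}$. Inserting these versions in the time-ordered factorization of $\mathbb P$ gives
$$\mathbb P=X_\Delta\cdot\mathbb P_{\Delta,\Lambda}.\tag{7}$$
So $X_\Delta>0$ and $\mathrm d\mathbb P_{\Delta,\Lambda}/\mathrm d\mathbb P=1/X_\Delta$, $\mathbb P$-almost surely.

By (2), $\mathbb P_{\Delta,\mathbb G}$ is the sum of $g\cdot\mathbb P_{\Delta,\Lambda}$ and a measure carried by a $\Lambda$-null set of treatment paths. That set is $\mathbb P$-null. This gives the formula for $W_\Delta$.

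By (4) and (6), each factor of $X\in\mathcal D_{\Delta_0}$ has conditional mean one under $\mathbb P_{\Delta,\Lambda}$, given the history at the preceding point of $\Delta_0$. Thus $\int X\,\mathrm d\mathbb P_{\Delta,\Lambda}=1$, and (7) gives the inequality. ∎

**Lemma 2** *Let $X>0$, $X''>0$ and $X'\ge0$ be finite. Suppose that $\mathbb E(X'/X)$, $\mathbb E(X/X'')$ and $\mathbb E(X'/X'')$ are at most $1$. Then*
$$\mathbb E|X/X''-1|\le2\delta,\qquad\text{where }\delta^2=2-2\mathbb E\sqrt{X'/X''}.$$

**Proof** Put $\xi=X/X''$ and $\zeta=X'/X''$. Then
$$\mathbb E\{(\xi-\sqrt\zeta)^2/\xi\}=\mathbb E\xi-2\mathbb E\sqrt\zeta+\mathbb E(\zeta/\xi)\le\delta^2.$$
Since $\mathbb E\xi\le1$, the Cauchy–Schwarz inequality gives $\mathbb E|\xi-\sqrt\zeta|\le\delta$. Also $\mathbb E(\sqrt\zeta-1)^2\le\delta^2$. The triangle inequality finishes the proof. ∎

*Part (a).* First take an increasing sequence of partitions $\Delta_n$. Each $X_{\Delta_n}$ has $R$-mean one. By Komlós' theorem, a subsequence has Cesàro means $C_k$ that converge to a finite limit $X_\infty$, almost surely under $R$ and hence under $\mathbb P$.

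Let $X\in\mathcal D_{\Delta_n}$. Delete the terms of the subsequence with index below $n$. The resulting means $C_k'$ have the same limit. By Lemma 1 and convexity of $x\mapsto1/x$, we have $\mathbb E(X/C_k')\le1$. Fatou's lemma with $X=1$ shows that $X_\infty>0$, $\mathbb P$-almost surely. For general $X$ it gives $\mathbb E(X/X_\infty)\le1$.

For fixed $k$ and all large $n$, Lemma 1 gives $\mathbb E(C_k/X_{\Delta_n})\le1$. We may therefore apply Lemma 2 with $(X',X,X'')=(C_k,X_{\Delta_n},X_\infty)$:
$$\limsup_n\mathbb E|X_{\Delta_n}/X_\infty-1|\le2\big(2-2\mathbb E\sqrt{C_k/X_\infty}\big)^{1/2}.$$
By Fatou's lemma the right side tends to zero as $k\to\infty$. So $\log X_{\Delta_n}$ converges in probability along every increasing sequence.

Convergence in probability has a complete metric. Suppose the net $\log X_\Delta$ were not Cauchy. Then, for some $\epsilon>0$, every partition would have a refinement at distance more than $\epsilon$. This would produce an increasing sequence without a limit. Hence $X_\Delta\to X_*$ in probability for some $X_*$ with $0<X_*<\infty$.

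Lemma 1 now gives $W_\Delta\to W$. Fatou's lemma gives $\mathbb EW\le1$ and
$$\mathbb E(X/X_*)\le1\quad\text{for all }X\in\mathcal D.\tag{8}$$

*Part (b).* If $\mathbb EW=1$, then dominated convergence gives
$$\|\mathbb P_{\Delta,\mathbb G}-W\cdot\mathbb P\|=2\mathbb E(W-W_\Delta)^+\to0.$$
Conversely, if $\mathbb G$ is admissible, then $W_\Delta\to\mathrm d\mathbb P_{\mathbb G}/\mathrm d\mathbb P$ in $L^1$. This density must equal $W$, so $\mathbb EW=1$.

*Part (c).* For $s\in[0,\tau)$ and any $R$-integrable, $\mathscr F_s\vee\mathscr A_\tau$-measurable $x$, we claim that
$$\mathbb E_R(x\mid\mathscr F_u)\to\mathbb E_R(x\mid\mathscr F_s)\quad\text{in }L^1(R)\text{ as }u\downarrow s.\tag{9}$$
If $x=\xi\,\phi(\bar A)$, with $\xi$ and $\phi$ bounded and $\xi$ measurable for $\mathscr F_s$, the left side is $\xi\,\mathbb E_\Lambda(\phi\mid\mathscr A_u)$. The claim then follows from backward martingale convergence and the hypothesis. Such products span a dense subspace, which proves (9).

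Let $|\Delta_n|\to0$. Fix a partition $\Delta_0=\{s_k\}$ and write $X_{\Delta_0}=\prod_kx_k$. Let $s_k^n$ be the first point of $\Delta_n$ at or after $s_k$, with $s^n_{-1}=0-$. For large $n$, these points form a partition $\Delta_0^n\subset\Delta_n$. With $0/0=1$, put
$$X^n=\prod_k\frac{x_k}{\mathbb E_R(x_k\mid\mathscr F_{s_{k-1}^n})}\in\mathcal D_{\Delta_0^n}.$$
By (9), $X^n\to X_{\Delta_0}$ in probability. Lemma 1 and (8) allow us to apply Lemma 2 with $(X',X,X'')=(X^n,X_{\Delta_n},X_*)$. With Fatou's lemma, this yields
$$\limsup_n\mathbb E|X_{\Delta_n}/X_*-1|\le2\big(2-2\mathbb E\sqrt{X_{\Delta_0}/X_*}\big)^{1/2}.\tag{10}$$
The right side is arbitrarily small for a suitable $\Delta_0$. So $W_{\Delta_n}\to W$ in probability, and the argument for (b) applies along $\Delta_n$. ∎

### A.3. Proof of Proposition 2

*Part (a).* Assumption 1 holds with $R=\mathbb P_{\mathbb G}$. Then $\Lambda=\mathbb G$ and $W=1/X_*$. For $R'\in\mathcal C$, (6) gives $\int X_\Delta\,\mathrm dR'=1$. Hence $\mathbb E(X_\Delta\,\mathrm dR'/\mathrm d\mathbb P)\le1$, and Fatou's lemma gives the stated inequality. If a second density $W'$ has the same properties, then $\mathbb E(W/W'+W'/W)\le2$. This forces $W'=W$.

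*Part (b).* The construction uses the poor behavior of discretized compensators, a phenomenon that goes back to Dellacherie and Doléans-Dade (1971).

Let $\tau=1$. Let $L$ be a standard Brownian motion that is unaffected by treatment, with filtration $\mathscr L_t$, and let $S$ be its hitting time of $1$. Put $A(t)=\chi\,\mathbb 1(S\le t)$, where $\chi\in\{0,1\}$ is an independent fair coin. Since $\mathbb P(\bar A=\bar0\mid\bar L)\ge1/2$, the law of $(\bar0,\bar L)$ has $\mathbb P$-density at most $2$. With $p_j=\mathbb P(t_{j-1}<S\le t_j\mid\mathscr L_{t_{j-1}})$, formula (3) reads
$$W_\Delta=\mathbb 1(\bar A=\bar0)\,J_\Delta,\qquad J_\Delta=\prod_{j=1}^K(1-p_j/2)^{-1}.$$

Suppose that $W_\Delta$ converges in probability. Then so does $J_\Delta$, which is a function of $\bar L$. We have $\mathbb E(\sum_{i\ge j}p_i\mid\mathscr L_{t_{j-1}})\le1$. Expanding in ordered indices therefore gives $\mathbb E(\sum_jp_j)^n\le n!$. As $J_\Delta\le2^{\sum_jp_j}$ and $(4/3)\log2<1$, the $J_\Delta$ are bounded in $L^{4/3}$. Hence $f_\Delta=2^{-\mathbb 1(S\le1)}J_\Delta$ converges in $L^1$ to an $\mathscr L_{S\wedge1}$-measurable limit $f$.

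The variable $f_\Delta$ is the last term of the mean-one martingale
$$2^{-\mathbb 1(S\le t_k)}\prod_{j\le k}(1-p_j/2)^{-1}.$$
Let $T_n$ be the hitting time of $1-1/n$, truncated at time $1$. Let $T_n^\Delta$ be the first partition point at or after $T_n$. Then
$$\mathbb E\sum_{j:\,t_j\le T_n^\Delta}p_j=\mathbb P(S\le T_n^\Delta)\to0.$$
So the martingale stopped at $T_n^\Delta$ tends to $1$ in probability, and in $L^1$ by Scheffé's lemma. It follows that $\mathbb E(f\mid\mathscr L_{T_n})=1$. Brownian martingales are continuous and $T_n\uparrow S\wedge1$, so $f=1$. Consequently $\mathbb P(J_\Delta>4)\to0$.

On the other hand, every partition has refinements with all gaps in $[\eta/2,\eta]$, for arbitrarily small $\eta$. Consider the event that $L$ first reaches $1-\sqrt\eta/2$ before time $1/2$ and then stays in $(1-\sqrt\eta,1)$ for a time $20\eta$. By the strong Markov property and scaling, its probability is bounded below uniformly in small $\eta$. On this event, the reflection principle gives $p_j\ge\mathbb P\{|N(0,1)|\ge\sqrt2\}>0.15$ for at least $19$ indices. Then $J_\Delta\ge0.925^{-19}>4$, a contradiction. ∎

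### A.4. Proof of Proposition 3

We have $b_0=0$, and (5) gives $\mathbb E\sum_j|b_j|\to0$. Since $\mathbb P_{\mathbb G}\ll\mathbb P$, it follows that $\sum_j|b_j|\to0$ in $\mathbb P_{\mathbb G}$-probability.

Fix $\epsilon>0$. Let $\sigma$ be the first $k$ with $\sum_{j\le k}|b_j|>\epsilon$, or $\infty$ if there is none. Then $\{\sigma\ge j\}\in\mathscr F_{t_{j-1}}$ and $|b_j|\le2$. Therefore
$$\mathbb E_{\mathbb G}\sum_{j\le\sigma\wedge K}|\beta_j|\le\mathbb E_{\mathbb G}\sum_{j\le\sigma\wedge K}|b_j|\le\epsilon+2\mathbb P_{\mathbb G}(\sigma<\infty).$$
The last probability tends to zero. Markov's inequality gives $\limsup_\Delta\mathbb P_{\mathbb G}(\sum_j|\beta_j|>\sqrt\epsilon)\le\sqrt\epsilon$, which implies Assumption 4. ∎

### A.5. Proof of Theorem 2

*Step 1: an auxiliary law.* Put $w_j=Q_j/Q(t_{j-1})$, with $0/0=1$. Let $W'_\Delta=\prod_jw_j$ and $\mathbb P'_\Delta=W'_\Delta\cdot\mathbb P$, and write $\mathbb E'_\Delta$ for the corresponding expectation. Since $\mathbb E(w_j\mid\mathscr F_{t_{j-1}})=1$, the measure $\mathbb P'_\Delta$ is a probability, and
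$$\mathbb E(W'_\Delta\mid\mathscr F_{t_j})=\mathbb E(W'_\Delta\mid\mathscr G_j)=\prod_{i\le j}w_i.\tag{11}$$

The treatment kernels of $\mathbb P_{\mathbb G}$ are those of $\mathbb G$. By Bayes' formula, $w_j$ therefore equals the $j$th factor of (3) on $\{Q(t_{j-1})>0\}$. Hence $W'_\Delta=W_\Delta$ on $\{W>0\}$, and
$$\|\mathbb P'_\Delta-\mathbb P_{\mathbb G}\|=2\mathbb E(W-W_\Delta)^+\to0.\tag{12}$$

*Step 2: the drift of $V$.* We have $|V|\le1$, and $V(\tau)=\nu(Y)$ by consistency. Put $D_j=V(t_j)-V(t_{j-1})$ and $\beta_j'=\mathbb E(w_jD_j\mid\mathscr F_{t_{j-1}})$. By (11), $\beta'_j$ is a version of $\mathbb E'_\Delta(D_j\mid\mathscr F_{t_{j-1}})$. We claim that $\beta'_j=\beta_j$, $\mathbb P_{\mathbb G}$-almost surely.

By disintegration, $V(t_j)$ is the conditional $\mathbb P$-mean of $\int v(\bar a,U)\,\mathbb G\{\mathrm d\bar a\mid\bar A(t_j)\}$ given $\mathscr F_{t_j}$. Since $\bar A(t_j)$ is $\mathscr G_j$-measurable, the tower property gives
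$$\mathbb E\{V(t_j)\mid\mathscr G_j\}=b_j+\int m(\bar a\mid\mathscr F_{t_{j-1}})\,\mathbb G\{\mathrm d\bar a\mid\bar A(t_j)\}.$$
For bounded $\mathscr G_j$-measurable $f$, we have $\mathbb E(w_jf\mid\mathscr F_{t_{j-1}})=\mathbb E_{\mathbb G}(f\mid\mathscr F_{t_{j-1}})$, $\mathbb P_{\mathbb G}$-almost surely. Under $\mathbb P_{\mathbb G}$, the conditional law of $\bar A(t_j)$ given $\mathscr F_{t_{j-1}}$ is $\mathbb G\{\cdot\mid\bar A(t_{j-1})\}$. So the integral above has conditional mean $V(t_{j-1})$, and the claim follows.

*Step 3: (i) implies (ii).* Fix $t$, an event $\Gamma\in\mathscr F_t$, and $\epsilon>0$. Consider partitions with $t=t_i$ for some $i\ge-1$. Let $\sigma$ be the largest $k\in\{-1,\dots,K\}$ such that all partial sums of the $\beta'_j$ up to index $k$ have absolute value at most $\epsilon$. Then $\{\sigma\ge j\}\in\mathscr F_{t_{j-1}}$, so
$$\Big|\mathbb E'_\Delta\Big(\mathbb 1_\Gamma\sum_{i<j\le\sigma}D_j\Big)\Big|=\Big|\mathbb E'_\Delta\Big(\mathbb 1_\Gamma\sum_{i<j\le\sigma}\beta'_j\Big)\Big|\le2\epsilon.$$
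It follows that
$$\big|\mathbb E'_\Delta[\mathbb 1_\Gamma\{\nu(Y)-V(t)\}]\big|\le2\epsilon+2\mathbb P'_\Delta(\sigma<K).$$
The last probability tends to zero by (i), Step 2 and (12). Take the limit in $\Delta$ using (12), and then let $\epsilon\to0$. This gives $\mathbb E_{\mathbb G}[\mathbb 1_\Gamma\{\nu(Y)-V(t)\}]=0$, which is (ii).

*Step 4: (ii) implies (iii).* Let $M=(\mathbb P'_\Delta+\mathbb P_{\mathbb G})/2$ and $z=\mathrm d\mathbb P'_\Delta/\mathrm dM\in[0,2]$. Put $z_j=\mathbb E_M(z\mid\mathscr F_{t_j})$, so that $z_{-1}=1$. By (12), $\delta:=\mathbb E_M|z-1|\to0$. Define
$$e_j=\mathbb E_M(D_j\mid\mathscr F_{t_{j-1}}),\qquad c_j=\mathbb E_M\{(z_j-z_{j-1})D_j\mid\mathscr F_{t_{j-1}}\}.$$
The process $V$ has drift $\beta'_j$ under $\mathbb P'_\Delta$. By (ii), it has drift zero under $\mathbb P_{\mathbb G}$. Bayes' formula turns these two facts into
$$z_{j-1}\beta'_j=z_{j-1}e_j+c_j,\qquad0=(2-z_{j-1})e_j-c_j.$$

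Let $\Omega_j=\{\max_{i\le j}|z_i-1|\le1/2\}$. On $\Omega_{j-1}$, eliminating $e_j$ gives $|\beta'_j|\le3|c_j|$.

On $\Omega_j$ we have $2-z_j\ge1/2$. The sets $\Omega_{j-1}\setminus\Omega_j$ are disjoint, and $D_j^2\le4$. Therefore
$$\sum_j\mathbb E_M(D_j^2\mathbb 1_{\Omega_{j-1}})\le2\sum_j\mathbb E_{\mathbb G}D_j^2+4\le6,$$
because $V$ is a $\mathbb P_{\mathbb G}$-martingale bounded by $1$. Also
$$\sum_j\mathbb E_M(z_j-z_{j-1})^2=\mathbb E_M(z-1)^2\le\delta.$$
The Cauchy–Schwarz inequality and Doob's maximal inequality now give
$$\mathbb E_M\Big(\mathbb 1_{\Omega_K}\sum_j|\beta'_j|\Big)\le3\sqrt{6\delta},\qquad M(\Omega_K^c)\le2\delta.$$
Since $\mathbb P_{\mathbb G}\le2M$, (iii) follows.

Clearly (iii) implies (i). The identification formulas are (ii) at $t=0-$. ∎

### A.6. Proof of Theorem 3

Let $|\Delta_n|\to0$. Let $\tilde{\mathscr F}_t^n$ be generated by the values of $(A,L)$ at the points of $\Delta_n$ up to $t$, and let $\tilde{\mathscr A}_t^n$ be generated by those of $A$. The law $R$ is feedback-free and $\Lambda$ is Markov. So, for $t\in\Delta_n\cup\{0-\}$ and bounded $\tilde{\mathscr A}^n_\tau$-measurable $\phi$, the variable $\mathbb E_R(\phi\mid\mathscr F_t)$ is $\tilde{\mathscr A}_t^n$-measurable.

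This has two consequences. First, the sampled process, viewed as a step function, is feedback-free under $R$. Second, a monotone class argument gives
$$\mathbb E_R(x\mid\mathscr F_t)=\mathbb E_R(x\mid\tilde{\mathscr F}^n_t)\quad\text{for all }\tilde{\mathscr F}^n_t\vee\tilde{\mathscr A}^n_\tau\text{-measurable }x\ge0.\tag{13}$$

Assumption 2 implies $\mathbb G\ll\Lambda$. Lemma 1, applied to the sampled process, gives
$$\tilde W_{\Delta_n}=\mathbb E_R\{g(\bar A)\mid\tilde{\mathscr A}^n_\tau\}/\tilde X_n,$$
where $\tilde X_n$ is the discretized propensity of that process. By (13), every treatment mechanism of the sampled process on a subpartition of $\Delta_n$ belongs to $\mathcal D$. This includes $\tilde X_n$.

Take $X_{\Delta_0}=\prod_kx_k$ and $s_k^n$ as in the proof of Theorem 1(c). Put
$$\hat x_k^n=\mathbb E_R\big(x_k\mid\tilde{\mathscr F}^n_{s^n_{k-1}}\vee\tilde{\mathscr A}^n_{s^n_k}\big).$$
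Then $\hat x_k^n\to x_k$ in $L^1(R)$. Indeed, $x_k$ is an $L^1$ limit of bounded continuous functions of finitely many of the coordinates generating $\mathscr F_{s_{k-1}}\vee\mathscr A_{s_k}$. By right-continuity of paths, each such function is the pointwise limit of the same function evaluated at the next grid points. The same argument shows that the numerator of $\tilde W_{\Delta_n}$ tends to $g(\bar A)$ in $L^1(R)$.

By (9) and (13), $\mathbb E_R(\hat x_k^n\mid\tilde{\mathscr F}^n_{s^n_{k-1}})\to1$ in $L^1(R)$. Dividing each $\hat x_k^n$ by this conditional mean, with $0/0=1$, gives a mechanism $\hat X^n$ of the sampled process on $\Delta_0^n$. It satisfies $\hat X^n\to X_{\Delta_0}$ in probability.

Lemma 1 for the sampled process gives $\mathbb E(\hat X^n/\tilde X_n)\le1$. Inequality (8) applies to both $\hat X^n$ and $\tilde X_n$. Lemma 2 therefore yields (10) with $\tilde X_n$ in place of $X_{\Delta_n}$. Hence $\tilde W_{\Delta_n}\to W$ in probability.

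Since $\mathbb E\tilde W_{\Delta_n}\le1=\mathbb EW$, the convergence holds in $L^1$. Finally,
$$|\tilde\psi_{\Delta_n}-\mathbb E\{\tilde W_{\Delta_n}\nu(Y)\}|\le1-\mathbb E\tilde W_{\Delta_n}\to0,$$
and Theorem 2 identifies the limit as $\psi$. ∎

To see that the Markov property cannot be dropped, let $L$ be a Brownian motion and $A(t)=\int_0^tL(s)\,\mathrm ds$. Then $\mathbb P$ is feedback-free. Take $R=\mathbb P$ and $\mathbb G=\Lambda$, so that $W=1$. On a uniform grid of step $\eta$, and for $j\ge2$, the variable $A(t_j)$ is conditionally normal. Its variance is $\eta^3/3$ given all earlier measurements. Given the earlier treatment measurements alone, it is at least $\eta^3/3+\eta^3/4$, which is the value obtained by also conditioning on $\bar L(t_{j-2})$. The Hellinger affinity of these two laws is at most a constant $c<1$. Thus $\mathbb E\tilde W_\Delta^{1/2}\le c^{K-1}\to0$.

### A.7. Proof of Theorem 4

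Let $\Pi_\Delta f=\sum_j\{\mathbb E(f\mid\mathscr F_{t_j})-\mathbb E(f\mid\mathscr G_j)\}$. This is a sum of martingale differences along the filtration $\mathscr G_0\subset\mathscr F_{t_0}\subset\mathscr G_1\subset\cdots$. By (11), $\Pi_\Delta W'_\Delta=0$. So (12) and Burkholder's weak type inequality give $\Pi_\Delta W\to0$ in probability.

For each $c$, the variables $\Pi_\Delta(W\wedge c)$ are bounded in $L^4$. Also $\|\Pi_\Delta(W-c)^+\|_2\le\|(W-c)^+\|_2$, which tends to zero as $c\to\infty$. Hence the squares of $\Pi_\Delta W$ are uniformly integrable. It follows that
$$\sum_j\mathbb E\{Q(t_j)-Q_j\}^2=\mathbb E(\Pi_\Delta W)^2\to0.\tag{14}$$

Since $r_jd_j$ is $\mathscr F_{t_j}$-measurable,
$$\mathbb E(q_jd_j)=\mathbb E_{\mathbb G}(r_jd_j)-\mathbb E[\{Q(t_j)-Q_j\}r_jd_j].$$
By (14) and the Cauchy–Schwarz inequality, the sum over $j$ of the last terms tends to zero. Moreover $\mathbb E_{\mathbb G}h_j=\mathbb E_{\mathbb G}\bar h_j$, so
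$$\bar h_0+\sum_j\mathbb E_{\mathbb G}d_j=\mathbb E_{\mathbb G}\nu(Y)=\psi.$$
This proves the expansion.

If $q_j=Q_j$, then $r_j=1$, $\mathbb P_{\mathbb G}$-almost surely. If $h_j=H_j$ for all $j$, then $d_j=H(t_j)-H_j$, $\mathbb P_{\mathbb G}$-almost surely, so $\mathbb E_{\mathbb G}(d_j\mid\mathscr G_j)=0$. In either case the sum in the theorem vanishes. ∎

### A.8. Proof of Proposition 4

By Assumption 5(a), $R$ is feedback-free. By 5(b), $\mathbb P\ll R$ with density $X_0$. Take $X^n\in\mathcal D$ converging to $X_0$. By Scheffé's lemma, the convergence holds in $L^1(R)$.

We have $\mathbb E(X_\Delta/X_0)\le\mathbb E_RX_\Delta=1$, and $\mathbb E(X^n/X_*)\le1$ by (8). Fatou's lemma gives $\mathbb E(X_*/X_0+X_0/X_*)\le2$, so $X_*=X_0$. As measures on $(U,\bar A,\bar L)$, therefore,
$$W\cdot\mathbb P=g(\bar A)\,\mathbb 1(X_0>0)\cdot R^U.\tag{15}$$

Let $X=\prod_jx_j\in\mathcal D_\Delta$ and $t_{j-1}\le t<t_j$. Integrating out the later factors with 5(a) and (6) gives
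$$\mathbb E_{R^U}(X\mid U,\mathscr F_t)=\Big(\prod_{i<j}x_i\Big)\int x_j\,\Lambda\{\mathrm d\bar a(t_j)\mid\bar A(t)\}.$$
This is $\mathscr F_t$-measurable. By $L^1$ convergence, so is $\mathbb E_{R^U}(X_0\mid U,\mathscr F_t)$; the case $t=\tau$ is immediate. Bayes' formula then gives, for every $t$,
$$\mathbb P(\mathrm du\mid\mathscr F_t)=R^U(\mathrm du\mid\mathscr F_t),\quad\mathbb P\text{-almost surely}.\tag{16}$$

In particular, $U$ has the same law $\mathbb P_U$ under both measures. By (15) and 5(a) at $t=0-$, the $(U,\bar A)$-marginal of $W\cdot\mathbb P$ is bounded above by $\mathbb P_U\otimes\mathbb G$. The difference has mass $1-\mathbb EW$. Integrating $v$ and using consistency proves the bound.

If $\mathbb EW=1$, then (15) becomes $W\cdot\mathbb P=g\cdot R^U$, and $\mathbb G=g\cdot\Lambda$. Under $R^U$, the variables $U$ and $\bar A$ are independent given $\mathscr F_t$. Weighting by $g(\bar A)$ preserves this independence and the conditional law (16) of $U$. It changes the conditional law of $\bar A$ to $\mathbb G\{\cdot\mid\bar A(t)\}$. Hence $H(t)=V(t)$, and Theorem 2 gives Assumption 4.

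In Examples 1 and 2, take respectively
$$\log X_0=\int_0^\tau\theta\,\mathrm dA-\frac12\int_0^\tau\theta^2\,\mathrm dt$$
and
$$\log X_0=\sum_{t:\,A(t)\ne A(t-)}\log\lambda\{t,A(t)\}-\int_0^\tau\sum_z\{\lambda(t,z)-1\}\,\mu\{A(t-),z\}\,\mathrm dt.$$
Set $R^U=X_0^{-1}\cdot\mathbb P$. The coefficients are bounded, so Girsanov's theorem applies. Under $R^U$, the process $A$ is a Brownian motion, respectively a Markov chain with rates $\mu$, in the filtration $\sigma(U)\vee\mathscr F_t$. This is 5(a).

Approximate $\theta$, respectively $\lambda$, in $L^2(R\otimes\mathrm dt)$ by predictable step processes on deterministic partitions, keeping the same bounds. The corresponding exponentials lie in $\mathcal D$, and their logarithms converge to $\log X_0$ in $L^1(R)$. This is 5(b). Finally, $X_0>0$ almost surely under $R$, so (15) gives $\mathbb EW=1$ whenever $\mathbb G\ll\Lambda$. ∎
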